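# Additive Summaries for Adaptive Stochastic Quantization Need Exactly $3s-5$ Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Stochastic Quantization (ASQ) picks the $s$ values that minimize the mean squared error of rounding a given vector without bias. The Approximate QUIVER algorithm picks its values from a small histogram, which can be summed across senders and updated under deletions. Its guarantee pays for this twice: it needs $2s-2$ values, and it has an additive term that may dwarf the optimum.

We determine how far any summary that supports deletions can improve this guarantee. For entries in $\{0,\dots,U\}$ and fixed $s\ge3$, a summary of polylogarithmic size can give a multiplicative guarantee with high probability if and only if it may output $3s-5$ values. With that many values, we obtain ratio $1+\varepsilon$ from $\tilde O(s/\varepsilon)$ additive counters. With one value fewer, even ratio $U^{\Omega(1/\log s)}$ requires $U^{\Omega(1/\log s)}$ bits. For every number of values from $s$ to $3s-6$, we determine the exponent of $U$ up to a constant factor.

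## 1 Introduction

Machine learning systems quantize gradients, weights and caches to save bandwidth and memory. Stochastic quantization rounds each entry at random to one of its two neighbors in a set $Q$, so that the result is unbiased. The Adaptive Stochastic Quantization (ASQ) problem asks for the set of $s$ values with the lowest mean squared error (MSE) on a given vector $X$ of $d$ entries. We denote this error by $\mathtt{opt}$.

ZipML [2] solves ASQ with a dynamic program, which the QUIVER algorithm of Ben Basat, Ben-Itzhak, Mitzenmacher and Vargaftik [1] runs in $O(s\cdot d)$ time on sorted inputs. For large vectors, the same work proposes Apx. QUIVER. It splits the input's range $[x_1,x_d]$ into $m$ equal bins and keeps only the count, sum and sum of squares of each bin. With $2s-2$ values, its MSE is at most [1, Lemma 6.1]

$$\mathtt{opt}+\frac{d\,(x_d-x_1)^2}{4m^2}.\tag{1}$$

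Once the range is known, this histogram is *additive*: it is a sum of per-entry contributions. However, a single outlier can make the second term of (1) far larger than the first. White and Singal [3] give multiplicative guarantees, but their algorithms work on the stored vector. This leaves open whether a better histogram could remove the second term.

In this paper, we show that with $2s-2$ values it cannot, for any $s\ge4$, and that the right number of values is exactly $3s-5$. Let the entries be integers in $[0,U]$, and let $t\ge s$ be the number of output values. Up to factors polynomial in $s$, $\log(dU)$ and $1/\varepsilon$, the summary size needed for an MSE of $(1+\varepsilon)\,\mathtt{opt}$ is as follows.

| Output values | Lower bound | Upper bound |
|---|---|---|
| $t=2s-2$, for $s\ge4$ | $U^{1/57}$ | $U^{1/2}$ |
| $t\le 3s-6$, with $\kappa=\lfloor\log_2\frac{4s}{3s-t}\rfloor$ | $U^{1/(22\kappa+79)}$ | $U^{1/\kappa}$ |
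| $t\ge3s-5$ | $1$ | $1$ |

The lower bounds apply to all one-pass algorithms that support deletions, even for approximation ratios polynomial in $U$. The upper bounds come from an additive summary with an efficient decoder, which we call SHEAF.

The threshold has a simple explanation. Suppose an optimal value separates a short gap from a much longer one. An entry next to this value is cheap on one side and very expensive on the other, and the entries in the short gap can hide which side it is on. Each gap can force one extra value in the nearest longer gap on its left, and one on its right. The longest gap forces none and the second longest forces one, which gives $s+2(s-1)-3=3s-5$.

Our proofs build on known tools. The information argument extends augmented indexing [8], the standard reason that a maximum cannot be maintained under deletions. SHEAF uses Count-Min estimates over dyadic intervals and their top-down search [9], randomly shifted grids [10], and compressed quadtrees [11]. The new ingredients are an input that forces all the extra values at once, and a hashing scheme, keyed on three scales, for which these extra values suffice.

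## 2 Background

### 2.1 Motivation

**The benefits of additivity.** Senders sometimes need a common set $Q$, for example to aggregate compressed gradients directly [12]. An additive summary of their joint input takes one all-reduce or one secure aggregation [13]. It can also follow a changing vector, since an overwritten or evicted entry is simply subtracted.

**The cost of unbiasedness.** The biased counterpart of ASQ is $k$-means. It has $(1+\varepsilon)$-approximations with exactly $k$ centers in polylogarithmic space under deletions [6, 7]. The factor of three that we find is therefore due to unbiased rounding.

### 2.2 Preliminaries

For a finite $Q\subset\mathbb R$ and an entry $x$, let $a_x\le x\le b_x$ be the closest values of $Q$ on either side. Stochastic quantization of $x$ has variance $(b_x-x)(x-a_x)$, so

$$\mathit{MSE}(Q)=\sum_{x\in X}(b_x-x)(x-a_x).$$

We set $\mathit{MSE}(Q)=\infty$ if $Q$ does not span $X$. Adding a value never increases a variance. We write $\mathtt{opt}=\min_{|Q|\le s}\mathit{MSE}(Q)$. The minimum is attained by a subset of the entries [2].

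Throughout, $s\ge3$, and $X$ is a multiset of $d$ integers with minimum $0$ and maximum $U$. As in Apx. QUIVER, the range is known in advance.

**Definition 2.1.** A *summary* of $L$ bits is an algorithm that reads a sequence of insertions and deletions once and keeps an $L$-bit state. Only present entries are deleted, and random bits are free. It gives a *$(t,\lambda)$-approximation with failure probability $\delta$* if, for every sequence, with probability at least $1-\delta$ it outputs $Q\subset\mathbb R$ with $|Q|\le t$ and $\mathit{MSE}(Q)\le\lambda\cdot\mathtt{opt}$ on the final multiset. It is *additive* if its state is an integer vector $\sum_{x\in X}f(x)$, where $f$ depends only on the random bits.

### 2.3 Existing ASQ methods

Given the whole vector, ASQ is a fixed-link shortest path problem in a Monge graph. It can thus be solved exactly in $O(d\log d)$ time [4]. White and Singal [3] give a $(1+\varepsilon)$-approximation with $s$ values, and a multiplicative version of (1) with $2s-2$ values that uses a data-dependent coreset. Entropy constraints are studied in [5]. None of these works bounds the size of a summary that supports deletions.

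## 3 The Lower Bound

**Theorem 3.1.** *Let $h\ge1$ be an integer, $n=\lfloor U^{1/(22h+13)}\rfloor$, and*
$$t<3s-5-2\lfloor (s-3)/2^h\rfloor .$$
*Any summary that gives a $(t,n)$-approximation with failure probability $1/(12s)$, on sequences of at most $U^3$ updates, has at least $\lfloor n/(144s^3)\rfloor$ bits.*

For intuition, take $s=3$. Put many entries at a point $q\ll U$, random entries to its left, and possibly one entry at $q+1$. The middle value should be $q$ if that entry is absent and $q+1$ if it is present. A small summary cannot tell which case holds, so it needs both values. We nest $2s-5$ such choices.

We may assume $n\ge144s^3$. We replace $h$ by $\min\{h,\lceil\log_2(s-2)\rceil\}$ while keeping $n$. This preserves the condition on $t$ and the inequality $U\ge n^{22h+13}$.

### 3.1 The hard input

Define $r_0=1$ and $r_\ell=n^{22\ell-11}$ for $\ell\ge1$. Let $M=r_h^2$.

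**Gaps.** We choose $Q_0=\{0=q_1<\dots<q_s=U\}$ by giving each gap $G_i=[q_i,q_{i+1}]$ a *rank* and a length.

- $G_1$ has rank $h$. Its length $q_2$ is uniform in $\{2nr_h,\dots,4nr_h-1\}$.
- For $2\le i\le s-2$, let $\nu$ be the number of trailing zero bits of $i-1$. The rank $\ell$ of $G_i$ is $\nu$ if $\nu<h$, and $h+1$ otherwise. Its length is $2nr_\ell$.
- $G_{s-1}$ has rank $h+1$ and takes the remaining length.

Since $U\ge n^2r_{h+1}$, every gap of rank $\ell$ has length at least $2nr_\ell$. All but the last have length below $4nr_\ell$. The ranks also have the following property.

(★) Between two gaps of equal rank $\ell\le h$ lies a gap of higher rank.

**Probes.** A *probe* $e$ consists of a gap $G$ of rank $\ell\le h$ and a direction, left or right. We exclude the pair ($G_1$, left). The number of probes is
$$E=2s-5-2\lfloor(s-3)/2^h\rfloor,$$
so the theorem assumes $t<s+E$.

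The *host* of $e$ is the first gap of higher rank in its direction. The *anchor* of $e$ is the endpoint of the host nearest to $G$. Let $y_e$ be the point of the host at distance $r_\ell$ from the anchor.

By (★), the gaps between $G$ and the host have rank below $\ell$, so their total length is less than $r_\ell$. Hence the distance from $y_e$ to $G$ is in $[r_\ell,2r_\ell)$. The *decoys* of $e$ are the points at distances $2r_\ell,4r_\ell,\dots,2(n-1)r_\ell$ from $y_e$, toward $G$. They all lie in the interior of $G$.

**Updates.** For every probe $e$ and every $y\in\{1,\dots,U-1\}$, draw an independent bit $z_e(y)$ that equals $1$ with probability $p$. These bits are independent of $q_2$. The sequence has two phases.

1. For every $(e,y)$ with $z_e(y)=1$, insert $M/r_\ell^2$ copies of $y$, where $\ell$ is the rank of $e$'s gap.
2. Delete the copies of every $(e,y)$ for which $y$ is neither $y_e$ nor a decoy of $e$. Then insert $n^6M$ copies of each $q_i$.

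There are at most $2EUM+sn^6M\le U^3$ updates. Let $\pi_e=z_e(y_e)$. We say that probe $e$ is *on* if $\pi_e=1$.

### 3.2 Every small set fails on some pattern

**Lemma 3.2.** *Fix $q_2$ and a set $Q$ with $|Q|<s+E$. There is a pattern $\pi\in\{0,1\}^E$, with at most one probe on, for which $\mathit{MSE}(Q)>n\cdot\mathtt{opt}+1$ regardless of the decoy bits.*

*Proof.* Under $Q_0$, the decoys of one probe cost at most $n\cdot(M/r_\ell^2)\cdot(2nr_\ell)^2$. All decoys together therefore cost at most
$$4En^3M\le n^4M.\tag{2}$$

The *window* of $q_i$ is $(q_i-\frac12,q_i+\frac12)$. The window of a probe of rank $\ell$ consists of the points of its host whose distance from the anchor is in $[r_\ell/2,\ r_{\ell+1}/2)$.

A probe's window lies in the half of the host next to its anchor, and it avoids the windows of the $q_i$. Probes with the same host and anchor have different ranks by (★). Thus the $s+E$ windows are disjoint, and $Q$ misses one of them.

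If $Q$ misses the window of some $q_i$, turn all probes off. Then $\mathit{MSE}(Q)\ge n^6M/4$, while $\mathtt{opt}\le n^4M$ by (2).

Otherwise $Q$ misses the window of a probe $e$, with gap $G$ of rank $\ell$. Turn on only $e$. The copies of $y_e$ give
$$\mathit{MSE}(Q)\ge\frac{M}{r_\ell^2}\cdot\frac{r_\ell}{2}\cdot\frac{r_{\ell+1}}{4}=\begin{cases}n^{11}M/8&\ell=0,\\ n^{22}M/8&\ell\ge1.\end{cases}\tag{3}$$
We bound $\mathtt{opt}$ in each case.

- **Case $\ell=0$.** The anchor is an endpoint of $G$. In $Q_0$, replace it by $y_e$, which is at distance $1$. Only the copies of the anchor and the decoys in $G$ can gain variance. There are at most $2n^6M$ such entries, and they now lie in a gap of length at most $4n$. Hence $\mathtt{opt}\le n^4M+8n^8M\le n^9M$.

- **Case $\ell\ge1$.** Here $h\ge1$, so $G_2$ has rank $0$. It has a neighbor $G'$ of rank $1$, namely $G_1$ if $h=1$ and $G_3$ otherwise. Remove their common endpoint from $Q_0$ and add $y_e$. The merged gap has length at most $5nr_1$. At most $2n^6M$ entries of $G_2$ are affected, each with variance at most $2n\cdot5nr_1$. The interior of $G'$ holds at most $2nM/r_1^2$ decoy entries, each with variance at most $(5nr_1)^2/4$. Hence $\mathtt{opt}\le n^4M+20n^{19}M+13n^3M\le n^{20}M$.

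In both cases, (3) exceeds $n\cdot\mathtt{opt}+1$. ∎

### 3.3 A small summary does not know the pattern

**Lemma 3.3.** *Let $Q$ be the output of a deterministic $L$-bit summary, and let $\pi'$ be an independent copy of $\pi$. The total variation distance between $(q_2,Q,\pi)$ and $(q_2,Q,\pi')$ is at most $\sqrt{sL/n}$.*

*Proof.* Let $W$ be the state after the first phase. It depends only on the bits $z$. Let $V$ consist of all bits $z_e(y)$ for which $y$ is neither $y_e$ nor a decoy of $e$. Then $Q$ is a function of $(W,V,q_2)$, and $\pi$ is independent of $(V,q_2)$.

We use the fact that $I(A;W\mid C)\le I(A;W\mid C,D)$ whenever $A$ is independent of $(C,D)$. For a fixed value of $q_2$, define
$$\phi_e(q_2)=I\big(z_e(y_e);W\ \big|\ \text{all bits except those of $e$ at $y_e$ and at its decoys}\big).$$
The chain rule and this fact give
$$I(\pi;W,V,q_2)=I(\pi;W\mid V,q_2)\le\sum_e\mathbb E[\phi_e(q_2)].$$

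Fix a probe $e$ of rank $\ell$. The difference $y_e-q_2$ is constant, so $y_e$ is uniform on $2nr_h$ consecutive integers. Since $r_\ell$ divides $r_h$, these integers split into arithmetic progressions of length $n$ and difference $2r_\ell$.

List one progression as $y^1,\dots,y^n$ in the direction of $e$. When $y_e=y^j$, the points $y^1,\dots,y^{j-1}$ are decoys. The corresponding value of $\phi_e$ is thus at most
$$I\big(z_e(y^j);W\ \big|\ \text{all bits except } z_e(y^1),\dots,z_e(y^j)\big).$$
By the chain rule, these $n$ quantities sum to at most the entropy of $W$, which is at most $L$.

Therefore $\mathbb E[\phi_e(q_2)]\le L/n$ and $I(\pi;Q,q_2)\le 2sL/n$. Pinsker's inequality completes the proof. ∎

*Proof of Theorem 3.1.* Take $p=1/(E+1)$. Fix the summary's random bits so that it fails with probability at most $1/(12s)$ on our distribution. Each pattern with at most one probe on has probability at least $p(1-p)^E>\frac1{3(E+1)}>\frac1{6s}$. By Lemmas 3.2 and 3.3, the summary fails with probability greater than $\frac1{6s}-\sqrt{sL/n}$. Thus $L>n/(144s^3)$. ∎

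The small failure probability affects only a lower-order term. Appendix B shows that $3s-O(\sqrt s)$ values are needed even with failure probability $1/2$.

## 4 The SHEAF Algorithm

**Theorem 4.1.** *Let $h\ge0$ be an integer, $\varepsilon,\delta\in(0,\frac12]$, and $t=\min\{3s-5,\lfloor3s-2s/2^h\rfloor\}$. There is an additive summary with*
$$O\big(U^{1/(h+1)}\cdot s\,\varepsilon^{-1}\log^5U\,\log\delta^{-1}\big)$$
*counters of $O(\log(dU))$ bits that gives a $(t,1+\varepsilon)$-approximation with failure probability $\delta$. An update changes $O(\log^4U\log\delta^{-1})$ counters, and decoding takes time polynomial in the summary size.*

In particular, $h=\lceil\log_2U\rceil$ gives at most $3s-5$ values from $\tilde O(s/\varepsilon)$ counters. We set
$$w=\lceil\log_2(U+1)\rceil+1,\qquad B=2^{w/(h+1)}=O(U^{1/(h+1)}),\qquad k=\lceil256Bw/\varepsilon\rceil .$$

### 4.1 Pre-processing

Draw a shift $\sigma$ uniformly from $\{0,\dots,2^{w-1}-1\}$. Repeatedly halving the interval $[-\sigma,2^w-\sigma)\supseteq[0,U]$ gives a binary tree of half-open intervals, which we call *nodes*. A node $J$ of *level* $\ell\in\{0,\dots,w\}$ has length $|J|=2^\ell$. Let $N_\ell(x)$ be the node of level $\ell$ that contains $x$.

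For every triple of levels $\ell_1\ge\ell_2\ge\ell_3$, we keep $6w$ independent tables. Each table has three independently drawn, pairwise independent hash functions. It sends an entry $x$ to the bin
$$\big(g_1(N_{\ell_1}(x)),\ g_2(N_{\ell_2}(x)),\ g_3(N_{\ell_3}(x))\big)\in[24s]\times[8]\times[8k].$$
The entry adds $(1,o,o^2)$ to the bin's counters $(\alpha,\beta,\gamma)$, where $o$ is its offset from the left end of $N_{\ell_3}(x)$. In total there are $O(skw^4)$ counters.

In such a table, all points of a node $J$ of level $\ell_3$ share a bin, which we call *a bin of $J$*. Let $\alpha(J)$ be the number of entries in $J$, and let $\widehat\alpha(J)\ge\alpha(J)$ be the smallest count among the bins of $J$.

For integers $0\le a<b\le U$, the maximal nodes contained in $[a,b)$ are its *pieces*. There are at most two per level. Writing $u$ for the left end of a piece $J$, we estimate the sum of variances in $[a,b)$ by
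$$\widehat C[a,b]=\sum_{\text{pieces }J}\ \min_{\text{bins of }J}\ \big((b-u)(u-a)\,\alpha+(a+b-2u)\,\beta-\gamma\big).$$

An entry with offset $o$ contributes $(b-u-o)(u+o-a)$. For an entry of $J$, this is its true variance. Since $J$ is maximal, each of its points is within $2|J|$ of $a$ or of $b$. So every entry in the bin contributes an amount in
$$\big[\,0,\ 2|J|(b-a)\,\big].\tag{4}$$
Let $\widehat{\mathit{MSE}}(Q)$ be the sum of $\widehat C$ over consecutive values of $Q$. Then $\widehat{\mathit{MSE}}(Q)\ge\mathit{MSE}(Q)$ whenever $0,U\in Q$.

### 4.2 Selecting the values

The procedure $\mathtt{Search}(H)$ first examines and *keeps* the node $H$. At each lower level, it examines the children of the kept nodes. It keeps the $K=s(k+3)$ children with the largest $\widehat\alpha$, or all of them if there are fewer, and *drops* the rest.

**Algorithm 1: SHEAF decoding**

1. Run $\mathtt{Search}$ from the root. We call this the *global search*.
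2. Run $\mathtt{Search}(H)$ for every node $H$ that the global search examined.
3. Let $S$ consist of $0$, $U$, and all endpoints in $[0,U]$ of examined nodes.
4. Return the set $Q\subseteq S$, with $0,U\in Q$ and $|Q|\le t$, that minimizes $\widehat{\mathit{MSE}}(Q)$.

We have $|S|=O(K^2w^2)$. The last step is the dynamic program of [2], with $O(t|S|^2)$ evaluations of $\widehat C$.

## 5 The Approximation Guarantee

We show that, with probability at least $1/2$, some feasible $P\subseteq S$ has $\widehat{\mathit{MSE}}(P)\le(1+\varepsilon)\mathtt{opt}$. Since the estimates never fall below the true error, running $\lceil\log_2\delta^{-1}\rceil$ independent copies and taking the smallest estimate then proves Theorem 4.1.

### 5.1 The tree of an optimal solution

Fix an optimal $Q^*\subseteq X$, so that $0,U\in Q^*$. From now on, $a_x$ and $b_x$ refer to $Q^*$. Let $\rho(x)$ be the distance from $x$ to $Q^*$. Then
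$$(b_x-x)(x-a_x)\ \ge\ \rho(x)(b_x-a_x)/2\ \ge\ \rho(x)^2.\tag{5}$$

A node is *branching* if both of its children contain a value of $Q^*$. We call these children *halves*. There are $|Q^*|-1$ branching nodes, and the largest, the *top* one, contains $[0,U]$.

For a half $H$, let $Z_H$ be the largest branching node contained in $H$. It contains all of $Q^*\cap H$. If there is no such node, then $H$ holds exactly one value and we set $Z_H=\emptyset$.

Let $R_H=H\setminus Z_H$. For $x\in R_H$, the parent of $H$ is the smallest branching node containing $x$, so the sets $R_H$ are disjoint. Let $\tau_H(r)$ be the number of entries $x\in R_H$ with $\rho(x)\ge r$, and define
$$\Phi_H=|H|\sum_{x\in X\cap R_H}\rho(x),\qquad \Delta_H=\frac{\mathtt{opt}/s+\Phi_H}{k}.$$

We use two facts about the nodes of a given length $r$.

- **(F1)** The entries with $\rho(x)<r$ occupy at most $3s$ such nodes. By (5), there are at most $\mathtt{opt}/r^2$ other entries.
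- **(F2)** For $r\le|H|$, the entries of $R_H$ with $\rho(x)<r$ occupy at most five such nodes. These are the first and last nodes of $H$, and at most three around $Z_H$ or around the single value of $H$.

**Lemma 5.1.** *With probability at least $3/4$ over the shift, $\sum_H\Delta_H\le(4w+6)\,\mathtt{opt}/k$.*

*Proof.* Let $x\in R_H$ be an entry outside $Q^*$, and let $N$ be the smallest node containing $a_x$ and $b_x$. It is branching and contains $x$, so $|H|\le|N|/2$. For $\ell<w$ we have $\Pr[|N|>2^\ell]\le(b_x-a_x)/2^\ell$. Hence $\mathbb E|N|\le(w+1)(b_x-a_x)$, and (5) gives $\mathbb E\sum_H\Phi_H\le(w+1)\mathtt{opt}$. Apply Markov's inequality, noting that there are fewer than $2s$ halves. ∎

The next lemma is the reason for hashing at three scales. It shows that a node's estimate depends mostly on its own set $R_H$. The proof is in Appendix A.

**Lemma 5.2.** *For any shift, with probability at least $3/4$, the following hold for all nodes $J\subseteq H$.*

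*(a) Some bin of $J$ has at most $\mathtt{opt}/(ks|H|^2)$ entries from outside $H$.*

*(b) If $H$ is a half and $J\subseteq R_H$, some bin of $J$ has at most $\frac1k\big(\frac{\mathtt{opt}}{s|H|^2}+\tau_H(|J|)\big)$ entries from outside $J$.*

Both conclusions hold together with probability at least $1/2$, and we assume them from here on.

**Lemma 5.3.** *(a) If the global search drops $D$, then $\alpha(D)|D|^2\le2\,\mathtt{opt}/(ks)$.*

*(b) If $H$ is a half with $Z_H=\emptyset$ and $\mathtt{Search}(H)$ drops $D$, then $\alpha(D)|D||H|\le2\Delta_H$.*

*Proof.* Let $r=|D|$. The search kept $K$ nodes $J$ of length $r$, each with $\widehat\alpha(J)\ge\widehat\alpha(D)\ge\alpha(D)$.

For (a), $K-3s=ks$, so by (F1) one of them has $\alpha(J)\le\mathtt{opt}/(ksr^2)$. Apply Lemma 5.2(a) with $H=J$.

For (b), $K-5\ge k$, so by (F2) one of them has $\alpha(J)\le\tau_H(r)/k$. Apply Lemma 5.2(b), and use $r\le|H|$ and $r|H|\tau_H(r)\le\Phi_H$. ∎

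### 5.2 A solution among the candidates

Assign a branching node of level $\ell$ to *band* $\lceil\ell(h+1)/w\rceil\in\{1,\dots,h+1\}$. Call it *marked* if no branching node that strictly contains it has the same band. Every branching node $N$ lies in a marked node of length at most $B|N|$.

Call a node *collapsed* if the global search drops it and it contains at least two values of $Q^*$. Collapsed nodes are disjoint. Below, "kept" refers to the global search. Every branching node is either kept or contained in a collapsed node.

Consider a value $q\in Q^*\setminus\{0,U\}$ that lies in no collapsed node. The smallest branching node containing $q$ is kept. Let $H_q$ be its half that contains $q$. Then $q$ is the only value in $H_q$, and $\mathtt{Search}(H_q)$ was run.

Let $D_q$ be the smallest node containing $q$ that this search examined. It was dropped or has length $1$. Let $\widehat q$ be the stochastic quantization of $q$ to the endpoints of $D_q$, drawn independently for each $q$. If $|D_q|=1$, then $\widehat q=q$.

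The set $P\subseteq S$ consists of:

- the points $0$ and $U$;
- the points $\widehat q$;
- the endpoints in $[0,U]$ of all collapsed nodes and all kept marked nodes.

**Lemma 5.4.** $|P|\le t$.

*Proof.* A collapsed node replaces at least two values of $Q^*$ by the two ends of its intersection with $[0,U]$. Therefore $|P|\le|Q^*|+\mu$, where $\mu$ counts the endpoints of marked nodes in $(0,U)$. The top node has no such endpoint.

If $|Q^*|=2$, then $\mu=0$. Otherwise, some half $H$ of the top node holds at least two values. Then $Z_H$ contains $0$ or $U$, so it has at most one endpoint in $(0,U)$. Counting over all $|Q^*|-2$ branching nodes below the top gives $\mu\le2(|Q^*|-2)-1$. Thus $|P|\le3s-5$.

For the second bound, consider a marked node with $j$ values, in which chains of nested marked nodes have length at most $i$. We claim that it contains at most $j(1-2^{-i})$ marked nodes, itself included. If $j\le2^i$, this holds because it contains $j-1$ branching nodes. Otherwise, induction on $i$ bounds the number by $1+j(1-2^{1-i})\le j(1-2^{-i})$.

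Nested marked nodes have different bands, so chains below the top have length at most $h$. Hence $\mu\le2s(1-2^{-h})$ and $|P|\le3s-2s/2^h$. ∎

For $h=1$, the marked nodes below the top are disjoint, and each has at least as many values as endpoints in $(0,U)$. Then $\mu\le s-2$, so Theorem 4.1 also holds with $h=1$ and $t=2s-2$.

**Lemma 5.5.** *Over the choice of the points $\widehat q$, we have $\mathbb E\,\widehat{\mathit{MSE}}(P)\le(1+\varepsilon)\,\mathtt{opt}$.*

*Proof.* A *cell* is an interval $[a,b)$ between consecutive points of $P$. Ancestors of kept nodes are kept. So if $H$ is a half of a kept branching node, it lies in a kept marked node of length at most $2B|H|$. Consequently,
$$\text{every cell that meets $H$ has length at most }2B|H|.\tag{6}$$

*Collapsed cells.* Let $D$ be collapsed. Every kept node, every other collapsed node and every $D_q$ either contains $D$ or is disjoint from it. Hence $D\cap[0,U)$ is a single cell. By (4), Lemma 5.2(a) with $H=D$, and Lemma 5.3(a), its estimate is at most
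$$2|D|^2\Big(\alpha(D)+\frac{\mathtt{opt}}{ks|D|^2}\Big)\le\frac{6\,\mathtt{opt}}{ks}.$$
There are at most $s/2$ such cells, and together they contribute at most $3\,\mathtt{opt}/k$. We call the other cells *ordinary*.

*True variances in ordinary cells.* An entry in $D_q$ is within $|D_q|$ of $\widehat q$. By (6), its variance is at most $2B|D_q||H_q|$, and it is zero if $|D_q|=1$. By Lemma 5.3(b), the entries of $D_q$ contribute at most $4B\Delta_{H_q}$.

Now let $x\notin\{0,U\}$ be an entry outside all collapsed nodes and all $D_q$. Then $a_x<x<b_x$. Define a point $a'\in P$ as follows:

- If $a_x$ lies in a collapsed node, $a'$ is that node's right end.
- Otherwise, $a'=0$ if $a_x=0$, and $a'=\widehat{a_x}$ if $a_x>0$.

In all cases $a'\le x$ and $\mathbb Ea'\ge a_x$. Symmetrically, there is $b'\in P$, independent of $a'$, with $b'\ge x$ and $\mathbb Eb'\le b_x$. The expected variance of $x$ is thus at most
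$$\mathbb E[(b'-x)(x-a')]\le(b_x-x)(x-a_x).$$
These entries contribute at most $\mathtt{opt}$ in expectation.

*Overestimates in ordinary cells.* Let $J$ be a piece of an ordinary cell. There are two cases.

First, suppose $J$ contains a branching node, and let $N$ be a minimal one. Neither of the two values of $N$ is in a collapsed node, so the closure of each half of $N$ contains a point of $P$. These points cannot be interior to the cell. They are therefore the ends of $N$, and the cell equals $N=J$. By (4) and Lemma 5.2(a) with $H=J$, the overestimate is at most $2\,\mathtt{opt}/(ks)$. There are at most $s/2$ such pieces, for a total of $\mathtt{opt}/k$.

Second, suppose $J$ contains no branching node. Then $J\subseteq R_H$, where $H$ is a half of the smallest branching node containing $J$. That node is kept, because $J$ is not in a collapsed node.

At most two ordinary cells meet $R_H$. Indeed, if $Z_H=\emptyset$, at most one point of $P$ is interior to $H$. Otherwise, all such points lie in the closure of $Z_H$, or in the closure of the collapsed node containing $Z_H$ if there is one.

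So the pieces of ordinary cells inside $R_H$ number at most four per level. Their total length is at most $|H|$, and those of length at most $r$ have total length at most $8r$. By (4), (6) and Lemma 5.2(b), their total overestimate is at most
$$\sum_J\frac{4B|J||H|}{k}\Big(\frac{\mathtt{opt}}{s|H|^2}+\tau_H(|J|)\Big)\le\frac{4B}{k}\Big(\frac{\mathtt{opt}}s+8\Phi_H\Big)\le32B\Delta_H .$$

Adding all contributions, and using Lemma 5.1 and $w\ge2$, we get
$$\mathbb E\,\widehat{\mathit{MSE}}(P)\le\mathtt{opt}+\frac{4\,\mathtt{opt}}k+36B\sum_H\Delta_H\le\Big(1+\frac{256Bw}{k}\Big)\mathtt{opt}\le(1+\varepsilon)\,\mathtt{opt}.\qquad∎$$

Some outcome of $P$ is no worse than this expectation, and it is feasible by Lemma 5.4. This proves Theorem 4.1.

## 6 The Tradeoff Between Values and Space

**Theorem 6.1.** *Let $s\le t\le3s-6$ and $\kappa=\lfloor\log_2\frac{4s}{3s-t}\rfloor$, and fix the failure probability at $1/(12s)$.*

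*(a) An additive summary with $\tilde O(U^{1/\kappa}s/\varepsilon)$ counters gives a $(t,1+\varepsilon)$-approximation.*

*(b) For $n=\lfloor U^{1/(22\kappa+79)}\rfloor$, every summary that gives a $(t,n)$-approximation has at least $\lfloor n/(144s^3)\rfloor$ bits.*

*Proof.* Let $g=3s-t$, so that $6\le g\le2s$ and $\kappa\ge1$. For (a), $2s/2^{\kappa-1}\ge g$, so Theorem 4.1 applies with $h=\kappa-1$. For (b), $2s/2^{\kappa+3}<g/8\le g-5$, so Theorem 3.1 applies with $h=\kappa+3$. ∎

For $t=2s-2$ and $s\ge4$, Theorem 3.1 already applies with $h=2$, which gives the exponent $1/57$ in the table.

This also limits how fast the second term of (1) can decay. Given $L\ge1$, take $U=(144s^3(L+1))^{57}$. The proof of Theorem 3.1 shows that every $L$-bit summary with $2s-2$ values exceeds $\mathtt{opt}+1$, with probability above $1/(12s)$, on some input with $d\le U^3$. A guarantee of $\mathtt{opt}+dU^2/(sL)^c$ is therefore impossible for a large enough absolute constant $c$.

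## 7 Discussion

We determined how many quantization values a small additive summary needs in order to compete with optimal ASQ. For $s\ge4$, the $2s-2$ values of Apx. QUIVER force an additive error that decays only polynomially in the summary size. With $3s-5$ values, or about $\log_23\approx1.58$ extra bits per entry, the additive error disappears, and no smaller number of values achieves this.

**Limitations:** The results are worst-case and asymptotic. The lower bound needs a very large range $U$ and does not conflict with the good accuracy that [1] reports on common distributions. It relies on deletions and a single pass, so it does not cover insertion-only or multi-pass algorithms. We have not implemented SHEAF or optimized its constants and logarithmic factors.

**Open questions:** The threshold is exact, but the exponents below it match only up to a constant factor. It also remains open how the threshold falls when several rounds of aggregation are allowed.

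## A Proof of Lemma 5.2

Fix nodes $J\subseteq H$. Let $\ell_1$ be the level of $H$ and $\ell_3$ the level of $J$. If the assumptions of (b) hold and $Z_H\ne\emptyset$, let $\ell_2$ be the larger of $\ell_3$ and the level of $Z_H$. Otherwise let $\ell_2=\ell_3$.

Consider one table for this triple. Say that an entry *collides* if it lands in the bin of $J$. Each of the following events has probability at most $1/8$.

1. *Some entry outside $H$ with $\rho(x)<|H|$ collides.* By (F1), these entries occupy at most $3s$ nodes of level $\ell_1$. Each such node agrees with $H$ under $g_1$ with probability $1/(24s)$.

2. *More than $\mathtt{opt}/(ks|H|^2)$ other entries outside $H$ collide.* By (F1), there are at most $\mathtt{opt}/|H|^2$ such entries. Each must match under both $g_1$ and $g_3$, which has probability $1/(192sk)$. Apply Markov's inequality.

Under the assumptions of (b), the same bound holds for three more events.

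3. *Some entry of $Z_H$ collides.* Since $J$ and $Z_H$ are disjoint, they lie in different nodes of level $\ell_2$. These agree under $g_2$ with probability $1/8$.

4. *Some entry of $R_H\setminus J$ with $\rho(x)<|J|$ collides.* By (F2), this has probability at most $5/(8k)$.

5. *More than $\tau_H(|J|)/k$ other entries of $R_H\setminus J$ collide.* Each collides with probability at most $1/(8k)$. Apply Markov's inequality.

With probability at least $3/8$, none of these events occurs, and the table provides the required bin. All $6w$ tables fail with probability at most $(5/8)^{6w}\le2^{-4w}$. There are at most $2^{w+1}(w+1)\le2^{2w+1}$ pairs $J\subseteq H$. Since $w\ge2$, a union bound proves the lemma. ∎

## B Constant Failure Probability

**Proposition B.1.** *Let $s\le t\le3s-14\sqrt s-8$ and $n=\lfloor U^{1/(22\lceil\log_2s\rceil+13)}\rfloor$. Any summary that gives a $(t,n)$-approximation with failure probability $1/2$ has at least $\lfloor n/(144s^3)\rfloor$ bits.*

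*Proof.* The assumption implies $s>50$, and we may assume $n\ge144s^3$. Let $j=\lceil2\sqrt s\rceil$. Use the input of Section 3 with $s-j$ in place of $s$ and $h=\lceil\log_2(s-j-2)\rceil$, so that $E=2(s-j)-5$. Take $p=j/(4E)\ge1/(4\sqrt s)$.

There are $3(s-j)-5$ windows, so a set $Q$ of at most $t$ values misses at least $8\sqrt s$ of them.

Suppose at most $j$ probes are on. Adding their points $y_e$ to $Q_0$ uses at most $s$ values, so $\mathtt{opt}\le n^4M$ by (2). By the estimates in Lemma 3.2, $Q$ then fails if it misses the window of some $q_i$ or of a probe that is on.

Now let the pattern be independent of $(q_2,Q)$. By Markov's inequality, more than $j$ probes are on with probability at most $1/4$. If $Q$ misses only probe windows, all those probes are off with probability at most $(1-p)^{8\sqrt s}\le\exp(-2)$.

By Lemma 3.3, a summary with $L<n/(144s^3)$ bits thus succeeds with probability at most $1/4+\exp(-2)+1/(12s)<1/2$, for every choice of its random bits. ∎
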